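# ENERGY RINGS CAN MAKE THE EQUI-ENERGY SAMPLER EXPONENTIALLY SLOW

Claude

*Autonomous unpublished manuscript*

We show that the equi-energy sampler can need a number of iterations exponential in the number $K$ of levels, even when every local chain mixes in a bounded number of steps. The result covers every target and ladder satisfying overlap, localization and splitting conditions, including the bivariate normal distribution with a geometric ladder. The jump probability must satisfy $p\le 1/2$ and $p^2\Lambda<1$, where $\Lambda$ bounds the ratio of adjacent densities. We construct reversible local kernels, with Doeblin constants independent of $K$, for which the energy rings amplify sampling error from level to level. If the lag between chains lies between $C\log K$ and $e^{cK}$, then with high probability the target chain almost never visits one half of the lowest ring during $e^{cK}$ iterations. An upper bound for finite state spaces shows that the order of the exponent is sharp, and that the exponential growth disappears when $p$ is small relative to the Doeblin constant.

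**1. Introduction.** Many Monte Carlo methods approach a difficult distribution through a ladder of easier ones. Information is handed down the ladder, and so is error. A basic question about any such method is therefore the following. If each level is easy to sample and adjacent levels are close, is the ladder as a whole efficient? In this article we show that for the equi-energy (EE) sampler the answer can be no.

The EE sampler was introduced by Kou, Zhou and Wong [8]. It runs $K+1$ chains at increasing temperatures and sorts the past states of each chain into energy rings. With probability $p$, a chain replaces its local move by a jump to a stored state of the next hotter chain, taken from the ring it currently occupies. Convergence of the sampler is asserted in Theorem 2 of [8], and was studied further by Atchadé and Liu [3], Andrieu et al. [1] and Hua and Kou [7]. The speed of convergence was left as a problem in the rejoinder [9]. Its dependence on $K$ matters, since [8] suggests taking $K$ roughly proportional to the dimension.

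Several quantitative results are now available. Pillai and Smith [10] proved finite-sample upper bounds, and gave an example in which the autocovariances of the EE sampler decay faster than those of parallel tempering [6]. For a general class of interacting chains, Del Moral and Doucet [4] obtained error bounds that grow geometrically with the number of levels. They removed this growth for stable Feynman–Kac models and left stability in more general situations open. Atchadé [2] showed that the asymptotic variance of a two-level sampler is at least that of its limiting Markov chain. His analysis omits the partition into rings, which he regarded as inessential to the theory.

Lower bounds proving slow mixing were given by Schmidler and Woodard [11] through hitting times and conductance, and by Ebbers and Löwe [5] for the mean-field Potts model. These arguments need a bottleneck, that is, a set which the chains have difficulty entering or leaving. They show that the EE sampler may fail to cure a slow local chain.

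The purpose of this article is to show that the EE sampler can ruin a fast one. Our local kernels satisfy a Doeblin condition with a constant independent of $K$, so there is no bottleneck at any level. The local chain at the target level, used alone, converges in a bounded number of steps. Parallel tempering with the same kernels has a spectral gap bounded below. Yet the EE sampler gives a wrong answer for $e^{cK}$ iterations.

Such kernels exist for *every* target and ladder that are regular in the sense of Section 2.2, provided $p\le1/2$ and $p^2\Lambda<1$. The failure occurs from any initial states and for every lag between $C\log K$ and $e^{cK}$. Consequently, the convergence theorem of [8] has no general quantitative version that is subexponential in $K$, even under uniform ergodicity and bounded density ratios. To our knowledge no lower bound of this kind was known.

The mechanism lies in the rings. A jump uses the hotter chain's empirical distribution *within* a ring but ignores the weight of that ring. When the local moves join two rings end to end, the errors in the two rings can therefore add. The same principle drives an electrical voltage multiplier, in which capacitors are charged in parallel and then connected in series.

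In Section 2 we describe the sampler and our assumptions. In Section 3 we construct the local moves and compute the amplification in the steady state. Section 4 passes from the steady state to the actual samples. Section 5 proves the lower bound and applies it to a normal distribution, and Section 6 gives the upper bound. Section 7 concludes with a discussion.

## 2. The equi-energy sampler on a regular ladder.

2.1. *The algorithm.* Let $h$ be an energy function on a space $\mathcal X$ with a reference measure, which we call volume. Take energy levels and temperatures

$$H_0<H_1<\cdots<H_K<H_{K+1}=\infty,\qquad 1=T_0<T_1<\cdots<T_K,$$

with $H_0\le\inf h$. The $i$th distribution has density $\pi_i(x)\propto\exp\{-(h(x)\vee H_i)/T_i\}$, and $\pi_0$ is the target. The rings are the sets $D_j=\{H_j\le h<H_{j+1}\}$, each assumed to have positive volume. We write $\pi_{ij}=\pi_i(D_j)$.

Let $P_i$ be a local kernel leaving $\pi_i$ invariant. The top chain moves by $P_K$. For $i<K$ and a probability measure $\mu$, define a kernel $S_{i,\mu}$ as follows. From $x\in D_j$ with $\mu(D_j)=0$, move by $P_i$. If $\mu(D_j)>0$, move by $P_i$ with probability $1-p$. Otherwise draw $y$ from $\mu(\cdot\mid D_j)$ and accept it with probability

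$$\min\Big\{1,\frac{\pi_i(y)\pi_{i+1}(x)}{\pi_i(x)\pi_{i+1}(y)}\Big\}.$$

We give each chain its own clock. Let $X_0^{(i)}$ be its state at the end of the burn-in, let $X_m^{(i)}$ be its $m$th recorded state, and put

$$\mu_{i,t}=\frac1t\sum_{m=1}^t\delta_{X_m^{(i)}}.$$

For $i<K$, step $m$ of chain $i$ uses the kernel $S_{i,\mu}$ with $\mu=\mu_{i+1,n(m)}$, where $n(m)$ is the number of stored states available at that step.

In the algorithm of [8], each chain has a burn-in period $B$ and collects states for $N$ more steps before the next chain starts. Then $n(m)=M+m$ with $M=B+N$. In the serial implementation of [9], each chain records $M$ states before the next one starts, and $n(m)=M$. In that case we imagine the chains to continue, without their later states being used. We treat both implementations together and call $M$ the *lag*. In either one, the sampler takes at least $M$ steps before it produces a state of the target chain.

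2.2. *Regular ladders.* Fix $\delta\in(0,1/2)$ and $\Lambda\ge1$. We call the energy function and ladder *$(\delta,\Lambda)$-regular* if the following conditions hold.

(R1) *Overlap.* $\pi_i\le\Lambda\pi_{i+1}$ for $0\le i<K$.

(R2) *Localization.* $H_1-H_0\le1/\delta$, and for $1\le i\le K$,
$$\pi_{i,i-1}\ge\delta,\qquad \sum_j\sqrt{\pi_{ij}}\le1/\delta .$$

(R3) *Splitting.* There is a measurable sign $\sigma:\mathcal X\to\{-1,1\}$ with $\pi_i(D_j\cap\{\sigma=1\})=\pi_{ij}/2$ for all $i$ and $j$.

The first two conditions describe a well-spaced ladder: adjacent distributions are close, and $\pi_i$ concentrates on a few rings, including the one just below $H_i$. Condition (R3) is automatic when the volume is nonatomic, by Lyapunov's convexity theorem. Examples are given in Sections 5.2 and 6.2.

Put $\delta_1=\delta/\Lambda^2$. Conditions (R1) and (R2) give

$$\pi_{ij}\ge\delta_1\qquad\text{for } j\ge0,\quad i-3\le j\le i-1. \tag{1}$$

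For a set $E$, write $E^\pm=E\cap\{\sigma=\pm1\}$. The *bias* of a measure $\mu$ on $E$ is

$$b(\mu,E)=\frac{\mu(E^+)-\mu(E^-)}{\mu(E)},$$

taken to be $0$ if $\mu(E)=0$. The correct bias on every ring is zero. Since $|b|\le1$, for any measure $\nu$ with $\nu(E)>0$ we have

$$|b(\mu,E)-b(\nu,E)|\le\frac{2}{\nu(E)}\sum_\pm|\mu(E^\pm)-\nu(E^\pm)|. \tag{2}$$

The norm $\|\cdot\|$ of a signed measure on a finite set is its $\ell^1$ norm. We assume $0<p\le1/2$ throughout.

## 3. Amplification by the energy rings.

3.1. *The local moves.* Consider a regular ladder. Let $k(0)=k(1)=0$ and $k(i)=2\lfloor i/2\rfloor-2$ for $i\ge2$. The *core* of level $i$ is

$$A_i=D_0\cup\cdots\cup D_{k(i)}.$$

The cores increase with $i$. By (1), $\pi_{i,k(i)}\ge\delta_1$ for $1\le i\le K$, and $\pi_{i,k(i+1)}\ge\delta_1$ for $1\le i<K$.

At each level we partition $\mathcal X$ into a few *blocks*. Let $R_i$ be the Gibbs move that redraws the state from $\pi_i$ conditioned on its current block. Given $0<\kappa_*\le\kappa<1$, the local kernels are

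$$P_i(x,\cdot)=\kappa\pi_i+(1-\kappa)R_i(x,\cdot)\quad(i<K),\qquad P_K(x,\cdot)=\kappa_*\pi_K+(1-\kappa_*)R_K(x,\cdot). \tag{3}$$

Each $P_i$ is reversible with respect to $\pi_i$. It can thus be viewed as a Metropolis–Hastings kernel whose proposals are always accepted.

The blocks depend on an integer $J\ge1$, to be chosen later. There are three kinds of level.

1. At the *top* level $K$, the blocks are $\mathcal X^+$ and $\mathcal X^-$.

2. An odd level $i$ with $3\le i<K-J$ is *amplifying*. Put $Y_i=A_i\cup D_{i-2}\cup D_{i-1}$. The blocks are $\mathcal X\setminus Y_i$ and
$$\Gamma_1=D_{i-1}^+\cup A_i^+,\qquad \Gamma_2=D_{i-1}^-\cup D_{i-2}^+,\qquad \Gamma_3=D_{i-2}^-\cup A_i^- .$$

3. Every other level $i<K$ is *holding*. Put $Y_i=A_i$. The blocks are $\mathcal X\setminus Y_i$, $A_i^+$ and $A_i^-$.

To see the idea, suppose that the stored states have a positive bias in every ring. At an amplifying level, jumps in $D_{i-2}$ push mass from $\Gamma_3$ to $\Gamma_2$, and jumps in $D_{i-1}$ push it on to $\Gamma_1$. The two halves of the core lie in $\Gamma_1$ and $\Gamma_3$, so the core feels both pushes.

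For $1\le i<K$ we have $Y_i\subset A_{i+1}$ and $Y_i\subset\{h<H_i\}$. Because of the energy truncation, $\pi_i$ and $\pi_{i+1}$ are both flat on $Y_i$, so every jump proposed there is accepted. Call the halves $D_j^\pm$ of the rings in $Y_i$, together with the whole rings outside $Y_i$, the *cells* of level $i$. A jump outside $Y_i$ stays in its cell. Hence every $S_{i,\mu}$ induces a Markov kernel on the cells.

3.2. *The steady-state distribution.* Fix $1\le i<K$ and $u\in[-1,1]$. Let $Q^u$ be the kernel on cells that keeps the ring and, inside $Y_i$, redraws the sign with mean $u$. Then

$$S_i^u=(1-p)P_i+pQ^u$$

is the kernel of chain $i$ when no stored ring is empty and all stored rings in $Y_i$ have bias $u$. Let $\lambda_i^u$ be its stationary distribution. Put

$$\rho=\frac{p}{p+(1-p)\kappa},\qquad \beta=\frac{\delta_1}{8}.$$

LEMMA 1. *We have $\kappa\pi_i/2\le\lambda_i^u\le4\pi_i/\delta_1$ and $\|\lambda_i^u-\lambda_i^{u'}\|\le|u-u'|/\kappa$. The measure $\lambda_i^u$ has the same bias $F_i(u)=u\varphi_i(u)$ on every ring of $A_i$. Moreover:*

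(i) *At a holding level, $\varphi_i\equiv\rho$, and $\lambda_i^u(D_j)=\pi_{ij}$ for $D_j\subset A_i$.*

(ii) *For each $\theta\in(0,1)$ there is $c_0>0$, depending only on $\theta$ and $\delta_1$, such that if $\kappa\le c_0p$, then at every amplifying level*
$$1-\theta+\beta(1-u^2)\le\varphi_i(u)\le3,\qquad -1\le u\le1 .$$

PROOF. Since $S_i^u\ge\kappa\pi_i/2$, the lower bound holds, and $S_i^u$ contracts differences of probability measures by the factor $1-\kappa/2$. The rows of $S_i^u$ and $S_i^{u'}$ differ by at most $p|u-u'|$, which gives the Lipschitz bound.

Write $\lambda=\lambda_i^u$ and $\lambda'=\lambda P_i$, so that $\lambda=(1-p)\lambda'+p\lambda Q^u$. The kernel $Q^u$ preserves ring masses, so $\lambda$ and $\lambda'$ have the same ring masses. Hence $\lambda Q^u=\lambda'Q^u$, and

$$\lambda=(1-p)\lambda'+p\lambda'Q^u. \tag{4}$$

Applying $P_i$ to (4) and using $\lambda'R_i=\lambda'$, we get

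$$\lambda'=\chi\pi_i+(1-\chi)\lambda'Q^uR_i,\qquad \chi=\frac{\kappa}{p+(1-p)\kappa}\le\frac\kappa p. \tag{5}$$

The kernel $Q^uR_i$ moves no mass into or out of $Y_i$, so $\lambda'(Y_i)=\pi_i(Y_i)$. The density of $\lambda'$ with respect to $\pi_i$ is constant on blocks. It equals $1$ outside $Y_i$, and by (1) it is at most $2/\delta_1$ on $Y_i$. Now (4) gives $\lambda\le4\pi_i/\delta_1$. It also shows that the bias of $\lambda$ on each ring of $A_i$ is

$$F_i(u)=pu+(1-p)\,b(\lambda',A_i).$$

At a holding level, (5) gives $b(\lambda',A_i)=(1-\chi)u$ and $\lambda'(A_i)=\pi_i(A_i)$. This proves (i).

At an amplifying level, put $w_1=\pi_{i,i-1}$, $w_2=\pi_{i,i-2}$, $w_3=\pi_i(A_i)$ and $u_\pm=(1\pm u)/2$. Let $g_r$ be the density of $\lambda'$ on $\Gamma_r$. Restricted to $Y_i$, (5) is the stationarity equation of a three-state chain on $\Gamma_1,\Gamma_2,\Gamma_3$, and

$$b(\lambda',A_i)=\frac{g_1-g_3}{g_1+g_3}.$$

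We first solve this equation at $\chi=0$. It then says that the three net flows around the cycle agree:

$$w_1(u_+g_2-u_-g_1)=w_2(u_+g_3-u_-g_2)=w_3(u_-g_1-u_+g_3).$$

With $z=u_-/w_1+u_+/w_2$, a solution up to normalization is

$$g_1=u_+\Big(z+\frac{u_+}{w_3}\Big),\qquad g_2=u_+u_-\Big(\frac1{w_1}+\frac1{w_2}+\frac1{w_3}\Big),\qquad g_3=u_-\Big(z+\frac{u_-}{w_3}\Big).$$

Indeed, each of the three expressions then equals $u_+u_-u$. Thus at $\chi=0$,

$$\frac{g_1-g_3}{g_1+g_3}=u\Big\{1+\frac{1-u^2}{1+u^2+2w_3z}\Big\}. \tag{6}$$

Since $0\le w_3z\le1/\delta_1$, the factor in braces lies between $1+\delta_1(1-u^2)/4$ and $2$.

The three-state chain has a unique stationary law for all $(u,\chi,w)$ in the compact set $[-1,1]\times[0,1]\times[\delta_1,1]^3$. This is clear for $\chi>0$. For $\chi=0$, the state $\Gamma_1$ is accessible from every state if $u>-1$, and $\Gamma_3$ is if $u=-1$. By Cramer's rule, the stationary law is a smooth function of the parameters. Also $g_1+g_3>0$ throughout.

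The left side of (6) is therefore smooth. It vanishes at $u=0$, where $\lambda'=\pi_i$, so its quotient by $u$ extends to a continuous function on the compact set. If $\chi\le c_0(\theta,\delta_1)$, this quotient is within $\theta$ of its value at $\chi=0$. Since $1-p\ge1/2$, (ii) follows. □

For example, if $w_1=w_2=w_3$, $p=0.1$ and $\kappa$ is small, an amplifying level multiplies a small bias by about $1.3$.

REMARK 2. The amplification requires the rings. Keep the same local kernels, but let a jump propose from all of $\mu$. The ratio $\pi_i/\pi_{i+1}$ is maximal on $Y_i$, so proposals in $Y_i$ are always accepted, and all points of $Y_i$ have the same rejection probability $r$. On $Y_i$ the stationary law then satisfies

$$\lambda=(1-p)\kappa\pi_i+p\mu+\lambda\{(1-p)(1-\kappa)R_i+prI\}.$$

Iterating expresses $d\lambda/d\pi_i$ as a positive constant plus a nonnegative combination of averages of $d\mu/d\pi_{i+1}$ over subsets of $Y_i$. So the ratio of the supremum to the infimum of the relative density on $Y_i$ cannot increase from $\mu$ to $\lambda$. With rings, Lemma 1 shows that it can.

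**4. From the steady state to the samples.** The actual stored rings have unequal biases, change with time and may be empty. In this section we show that the sampler nevertheless follows a one-dimensional recursion, up to errors of order $M^{-1/2}$ at each level. We assume $p^2\Lambda<1$. The positive constants $C$ and $c$ in this section may depend on $\delta,\Lambda,p,\kappa$. They do not depend on $K$, $M$, $J$, $\kappa_*$ or the initial states.

4.1. *The sampling noise.* We begin with a maximal inequality. Its proof uses the standard martingale decomposition from the Poisson equation; compare [2, 4].

LEMMA 3. *Let $(X_m)$ be an inhomogeneous Markov chain with a fixed initial state, whose kernels have Dobrushin coefficient at most $1-\kappa/2$. Let $\nu_m$ be the law of $X_m$, and let $E$ be a set with $\nu_m(E)\le q+2^{-m}$ for all $m\ge1$. Put*

$$\xi=\sup_{t\ge M}\Big|\frac1t\sum_{m=1}^t\{1_E(X_m)-\nu_m(E)\}\Big|.$$

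*Then $\mathbb E\xi\le C(\sqrt{q/M}+1/M)$, and $\mathbb P(\xi>x+C/M)\le2e^{-cMx^2}$ for $x>0$.*

PROOF. Define

$$G_m(x)=\sum_{k\ge0}\{\mathbb P(X_{m+k}\in E\mid X_m=x)-\nu_{m+k}(E)\}.$$

The $k$th term is bounded by $(1-\kappa/2)^k$, and its $L^1(\nu_m)$ norm is at most $2(q+2^{-m})$. Its squared $L^2(\nu_m)$ norm is at most the product of these bounds. Hence $|G_m|\le C$ and $\mathbb EG_m(X_m)^2\le C(q+2^{-m})$.

The sum in the definition of $\xi$ equals $\mathcal M_t-\mathbb E\{G_{t+1}(X_{t+1})\mid X_t\}$, where

$$\mathcal M_t=\sum_{m=1}^t\big[G_m(X_m)-\mathbb E\{G_m(X_m)\mid X_{m-1}\}\big]$$

is a martingale with $\mathbb E\mathcal M_t^2\le C(qt+1)$. Doob's inequality on dyadic intervals gives

$$\mathbb E\sup_{t\ge M}\frac{\mathcal M_t^2}{t^2}\le\sum_{k\ge0}\frac{4\,\mathbb E\mathcal M_{2^{k+1}M}^2}{(2^kM)^2}, \tag{7}$$

and the first claim follows.

The increments of $\mathcal M_t$ are bounded by a constant $d$. Thus $\exp\{\pm x\mathcal M_t/d^2-x^2t/(2d^2)\}$ are supermartingales. If $|\mathcal M_t|>xt$ for some $t\ge M$, one of them exceeds $\exp\{x^2M/(2d^2)\}$. The maximal inequality for nonnegative supermartingales gives the second claim. □

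For $i<K$, let $\nu_{i,m}$ be the law of $X_m^{(i)}$ given $X_0^{(i)}$ and the entire paths of the higher chains. Under this conditioning, chain $i$ is a Markov chain whose kernels all dominate $\kappa\pi_i/2$. Write

$$b_{ij}(t)=b(\mu_{i,t},D_j).$$

Suppose $1\le i<K$ and $D_j\subset A_i$. If $\mu_{i+1,n(m)}(D_j)>0$, then

$$\nu_{i,m}(D_j^\pm)=\tfrac12\pi_{ij}\,g_m^\pm+\tfrac12p\,\nu_{i,m-1}(D_j)\{1\pm b_{i+1,j}(n(m))\}. \tag{8}$$

If the stored ring is empty, the last term is absent. The first term is the contribution of local moves. Since each of $A_i^+$ and $A_i^-$ lies in a single block, *the numbers $g_m^\pm$ do not depend on $j$*. They lie in $[\kappa/2,\,2/\delta_1]$. Consequently, for $m\ge1$,

$$\kappa\pi_{ij}/2\le\nu_{i,m}(D_j)\le4\pi_{ij}/\delta_1+2^{-m}. \tag{9}$$

At the top level we condition instead on the signs $\sigma_m=\sigma(X_m^{(K)})$. Given these, the states $X_m^{(K)}$, $m\geq 1$, are independent with laws $\nu_{K,m}=\pi_K(\cdot\mid\sigma=\sigma_m)$. By (R3), $\nu_{K,m}(D_j)=\pi_{Kj}$. So (9) and Lemma 3 apply at level $K$ as well, with constants that do not involve $\kappa_*$.

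For $1\le i\le K$ and $0\le j\le K$, define

$$\xi_{ij}=\sup_{t\ge M}\sum_\pm\Big|\mu_{i,t}(D_j^\pm)-\frac1t\sum_{m=1}^t\nu_{i,m}(D_j^\pm)\Big|$$

and

$$\varepsilon_{ij}=\begin{cases}\min\{1,(\xi_{ij}+1/M)/\pi_{ij}\},&D_j\subset A_i,\\[2pt] 1\{\mu_{i,M}(D_j)=0\},&\text{otherwise.}\end{cases}$$

For $D_j\subset A_i$, the definition and (9) give

$$\varepsilon_{ij}\ge1/M,\qquad \mu_{i,M}(D_j)\ge(\kappa/2-\varepsilon_{ij})\pi_{ij}. \tag{10}$$

Hence for every ring,

$$1\{\mu_{i,M}(D_j)=0\}\le2\varepsilon_{ij}/\kappa. \tag{11}$$

All the noise affecting level $i$ will be measured by

$$\zeta_i=\sum_{l=i}^Kp^{\,l-i}\sum_{j=0}^K\pi_{ij}\,\varepsilon_{lj}.$$

LEMMA 4. *For $1\le i\le K$, $\mathbb E\zeta_i\le CM^{-1/2}$. For each $x>0$, $\mathbb P(\zeta_i>x)\le C_xe^{-c_xM}$, where $C_x$ and $c_x$ may also depend on $x$.*

PROOF. We claim that

$$\mathbb E\varepsilon_{lj}\le C(M\pi_{lj})^{-1/2},\qquad \mathbb P(\varepsilon_{lj}>x)\le C\exp(-cMx^2\pi_{lj}^2).$$

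For $D_j\subset A_l$ this follows from (9), Lemma 3 and $\varepsilon_{lj}\le1$. For other rings it follows from $\mathbb P\{\mu_{l,M}(D_j)=0\}\le(1-\kappa\pi_{lj}/2)^M$.

By (R1), $\pi_{lj}\ge\Lambda^{-(l-i)}\pi_{ij}$. Therefore

$$\mathbb E\zeta_i\le CM^{-1/2}\sum_{l\ge i}(p\sqrt\Lambda)^{\,l-i}\sum_j\sqrt{\pi_{ij}}\le CM^{-1/2}.$$

For the tail bound, let $r$ be a positive integer. By (R2), the terms of $\zeta_i$ with $l-i>r$ or $\pi_{ij}<1/r$ add up to at most $2^{-r}+2/(\delta\sqrt r)$. Choose $r$ so that this is at most $x/2$. At most $r(r+1)$ terms remain, and their coefficients add up to at most $2$. So $\zeta_i>x$ forces $\varepsilon_{lj}>x/4$ for one of them. Each has $\pi_{lj}\ge\Lambda^{-r}/r$, and a union bound completes the proof. □

4.2. *Reduction to a single bias.* The deep rings of a hot chain contain few states, and their biases are unreliable. The next lemma shows that the discrepancy between two rings of the core shrinks by the factor $p$ at each level. Put

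$$\Delta_i(j,k)=\sup_{t\ge M}|b_{ij}(t)-b_{ik}(t)|,\qquad \bar\sigma_t=\frac1t\sum_{m=1}^t\sigma_m .$$

LEMMA 5. *If $1\le i\le K$ and $D_j,D_k\subset A_i$, then*

$$\Delta_i(j,k)\le C\sum_{l=i}^Kp^{\,l-i}(\varepsilon_{lj}+\varepsilon_{lk}).$$

PROOF. At the top level, (2) gives

$$\sup_{t\ge M}|b_{Kj}(t)-\bar\sigma_t|\le2\varepsilon_{Kj},\qquad D_j\subset A_K. \tag{12}$$

Since the cores increase with $i$, it suffices to prove for $i<K$ that

$$\Delta_i(j,k)\le p\,\Delta_{i+1}(j,k)+C(\varepsilon_{ij}+\varepsilon_{ik}+\varepsilon_{i+1,j}+\varepsilon_{i+1,k}). \tag{13}$$

If $\mu_{i+1,M}$ gives no mass to $D_j$ or to $D_k$, this follows from (11) and $\Delta_i\le2$. Otherwise (8) holds for both rings and all $m$. Define

$$y_0=0,\qquad y_m=\tfrac12(g_m^++g_m^-)+py_{m-1}.$$

Then $y_m\ge\kappa/2$ for $m\ge1$, and $\nu_{i,m}(D_j)=\pi_{ij}y_m+p^m\nu_{i,0}(D_j)$. Substitute this into (8) and average over $m\le t$. The initial state contributes a total mass of at most $1/M$. By (2), for $t\ge M$,

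$$\Bigg|\,b_{ij}(t)-\frac{\sum_{m\le t}\{\frac12(g_m^+-g_m^-)+p\,y_{m-1}b_{i+1,j}(n(m))\}}{\sum_{m\le t}y_m}\Bigg|\le C\varepsilon_{ij}.$$

The same inequality holds for $k$, with the same $g_m^\pm$ and $y_m$. Subtracting and using $\sum_{m\le t}y_{m-1}\le\sum_{m\le t}y_m$ gives (13). □

It is therefore enough to follow one ring of each core. We take the highest, and write $u_i(t)=b_{i,k(i)}(t)$. Put $\omega_*=\kappa\delta_1/2$.

PROPOSITION 6. *There is a constant $C_1$ such that, for all $t\ge M$, $|u_K(t)-\bar\sigma_t|\le C_1\zeta_K$ and*

$$\Bigg|\,u_i(t)-\frac{\sum_{m\le t}\omega_{i,m}\,F_i\big(u_{i+1}(n(m))\big)}{\sum_{m\le t}\omega_{i,m}}\Bigg|\le C_1\zeta_i,\qquad 1\le i<K. \tag{14}$$

*The weights $\omega_{i,m}$ lie in $[\omega_*,1]$. At a holding level they do not depend on $m$.*

PROOF. The first claim follows from (12) and (1). For the second, we work on the cells of level $i$. Let $S_m$ be the kernel used at step $m$, and put

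$$k=k(i+1),\qquad v_m=u_{i+1}(n(m)),\qquad \lambda_m=\lambda_i^{v_m}.$$

Compare the rows of $S_m$ and $S_i^{v_m}$ at a cell in $D_j$. If the stored ring is empty, they differ by at most $C\varepsilon_{i+1,j}$, by (11). If it is not, they differ by at most $\Delta_{i+1}(j,k)$ when $D_j\subset Y_i$, and they agree otherwise. Since $\lambda_m\le C\pi_i$ and $\pi_{ik}\ge\delta_1$, Lemma 5 gives

$$\|\lambda_mS_m-\lambda_m\|\le C\zeta_i .$$

Next, at most one state is added to the stored rings at each step. If $\varepsilon_{i+1,k}\le\kappa/4$, then by (10) ring $k$ already holds at least $M\kappa\delta_1/4$ states, so $|v_m-v_{m-1}|\le C/M$. Otherwise we use $|v_m-v_{m-1}|\le2$. In both cases the change is at most $C\varepsilon_{i+1,k}$, so Lemma 1 gives $\|\lambda_m-\lambda_{m-1}\|\le C\zeta_i$. For $m\ge2$ it follows that

$$\|\nu_{i,m}-\lambda_m\|\le(1-\kappa/2)\|\nu_{i,m-1}-\lambda_{m-1}\|+C\zeta_i .$$

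The average of the left side over $m\le t$ is thus at most $C/M+C\zeta_i$. Both $1/M$ and $\xi_{i,k(i)}$ are at most $C\zeta_i$, so

$$\sum_\pm\Big|\mu_{i,t}(D_{k(i)}^\pm)-\frac1t\sum_{m=1}^t\lambda_m(D_{k(i)}^\pm)\Big|\le C\zeta_i .$$

Set $\omega_{i,m}=\lambda_m(D_{k(i)})$. Lemma 1 gives the stated properties of the weights, and (2) gives (14). □

## 5. The exponential lower bound.

5.1. *Failure of the target chain.* Each half of the lowest ring has target probability $\pi_{00}/2\ge\delta/2$. Indeed, $e^{-(h-H_1)}$ is at least $e^{-(h-H_1)_+/T_1}$ on $D_0$ and at most this quantity elsewhere, so $\pi_{00}\ge\pi_{10}\ge\delta$. The following theorem shows that the sampler loses one of the two halves.

THEOREM 7. *Fix $\delta$, $\Lambda$ and $\eta\in(0,1)$. There is $c_0=c_0(\delta,\Lambda,\eta)>0$ such that, whenever*

$$0<p\le1/2,\qquad p^2\Lambda<1,\qquad 0<\kappa\le c_0p,$$

*there are constants $\kappa_*\in(0,\kappa]$ and $c,C>0$, depending only on $\delta,\Lambda,\eta,p,\kappa$, with the following property. For every $K\ge C$ and every $(\delta,\Lambda)$-regular energy function and ladder, there are $\pi_i$-reversible local kernels $P_i$ such that:*

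(i) *For all $x$, $P_i(x,\cdot)\ge\kappa\pi_i$ for $i<K$, and $P_K(x,\cdot)\ge\kappa_*\pi_K$.*

(ii) *Run either implementation of the EE sampler, from any initial states, with any lag satisfying $C\log K\le M\le e^{cK}$. With probability at least $1-\eta$, there is a set $E\in\{D_0^+,D_0^-\}$ such that*

$$\mu_{0,t}(E)\le\eta\qquad\text{for all } C\le t\le e^{cK}.$$

PROOF. We use the kernels (3), so (i) holds. Put

$$q_0=\tfrac12e^{-1/\delta},\qquad \eta'=\frac{q_0\eta}{4},\qquad a_*=1-\frac{\eta'}2,\qquad \theta=\frac{\beta(1-a_*^2)}{12}\le\frac{\eta'}{96}.$$

Take $c_0\le\theta$ small enough for Lemma 1(ii). Then also $\rho\ge1-\theta$. Given $p$ and $\kappa$, choose an integer $\gamma\ge2$ and then $U\ge1$ so that

$$\frac{3e^4}{\omega_*\gamma}\le\frac14,\qquad \frac3{\omega_*}\Big(\frac{\gamma+1}{U}\Big)^\gamma\le\theta. \tag{15}$$

The constants $J$, $\kappa_*$ and finally $c,C$ will be chosen in this order.

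For a sign $s$, say that level $i$ is *$(a,\tau)$-biased in direction $s$* if

$$s\,u_i(t)\ge a\{1-(t/\tau)^\gamma\}\qquad\text{for all } t\ge M .$$

Thus $a$ is the size of the bias and $\tau$ is its duration. We show that both grow geometrically down the ladder.

*Step 1. Passing a bias down one level.* Let $1\le i<K$. Suppose that level $i+1$ is $(a,\tau)$-biased in direction $s$, where $0<a\le a_*$ and $\tau\ge UM$, and that $C_1\zeta_i\le\theta a$. We claim that level $i$ is $(a',2^{1/\gamma}\tau)$-biased in direction $s$, where

$$a'=\begin{cases}(1-3\theta)a&\text{at a holding level,}\\ \min\{a_*,(1+9\theta)a\}&\text{at an amplifying level.}\end{cases} \tag{16}$$

Let $\ell=1-\theta$ at a holding level and $\ell=1+11\theta$ at an amplifying level. We first check that

$$su\ge y\ \text{ and }\ y\le a\quad\Longrightarrow\quad sF_i(u)\ge\ell a-3(a-y). \tag{17}$$

If $y\ge0$, Lemma 1 gives $sF_i(u)\ge\ell y$. At an amplifying level this uses the fact that $v\{1-\theta+\beta(1-v^2)\}$ increases on $[0,1]$, together with $\beta(1-y^2)\ge12\theta$. If $y<0$, then $sF_i(u)\ge3y$ because $0\le\varphi_i\le3$. Since $\ell\le3$, (17) holds in both cases.

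Next, $n(m)\le M+m$. For $t<\gamma M$ this is at most $(\gamma+1)M$ whenever $m\le t$. For $t\ge\gamma M$, comparison with an integral bounds the average of $n(m)^\gamma$ by $t^\gamma(1+2/\gamma)^{\gamma+1}/(\gamma+1)$. So for all $t\ge M$,

$$\frac1t\sum_{m=1}^tn(m)^\gamma\le\{(\gamma+1)M\}^\gamma+\frac{e^4}{\gamma}\,t^\gamma .$$

Apply (17) with $y=a\{1-(n(m)/\tau)^\gamma\}$, and use (14) and (15). This gives

$$s\,u_i(t)\ge\ell a-\frac{3a}{\omega_*t}\sum_{m=1}^t\Big(\frac{n(m)}\tau\Big)^\gamma-\theta a\ge(\ell-2\theta)a-\frac a4\Big(\frac t\tau\Big)^\gamma .$$

Since $a/2\le a'\le(\ell-2\theta)a$, the right side is at least $a'\{1-\frac12(t/\tau)^\gamma\}$. This proves the claim.

*Step 2. Creating a bias.* The initial bias is the ordinary sampling error of the top chain. This error changes sign over time, but the $J$ holding levels below the top smooth it out.

For a bounded function $f$ on $\{M,M+1,\ldots\}$, define

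$$Wf(t)=\frac1t\sum_{m=1}^tf(n(m)).$$

The levels $K-1,\ldots,K-J$ are holding. By Proposition 6,

$$\sup_{t\ge M}|u_{K-J}(t)-\rho^JW^J\bar\sigma(t)|\le C_1\sum_{l=K-J}^K\zeta_l . \tag{18}$$

The identity

$$Wf(t+1)-Wf(t)=\frac{f(n(t+1))-Wf(t)}{t+1}$$

shows that $\operatorname{Lip}(Wf)\le2\sup|f|/M$ and $\operatorname{Lip}(Wf)\le\operatorname{Lip}(f)/2$. With $Z=W^J\bar\sigma(M)$ and $\sigma^*=\sup_{t\ge M}|\bar\sigma_t|$, we obtain

$$|W^J\bar\sigma(t)-Z|\le2^{2-J}\sigma^*\,t/M. \tag{19}$$

Put $v=(\kappa_*M)^{-1/2}$ and $V=56/\eta$. We show that, for $M$ larger than a constant depending on $\kappa_*$ and $\eta$,

$$\mathbb P(\sigma^*>Vv)\le8/V,\qquad \mathbb P(|Z|<v/V)\le6/V. \tag{20}$$

The signs form a two-state Markov chain with $\sigma_m=(1-\kappa_*)\sigma_{m-1}+d_m$, where the $d_m$ are martingale differences and $\mathbb Ed_m^2\le2\kappa_*$. Summing gives

$$\kappa_*t\,\bar\sigma_t=\sum_{m\le t}d_m+(1-\kappa_*)(\sigma_0-\sigma_t).$$

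By (7), $\mathbb E\sigma^*\le4\sqrt2\,v+2v^2\le8v$ when $v\le1$. This gives the first bound in (20).

For the second, regard $W$ as a Markov kernel, and let $\Theta$ have the law $W^J(M,\cdot)$. Then $\Theta\ge M$. The mean of $W(t,\cdot)$ is at most $M+(t+1)/2$, so $\mathbb E\Theta\le2M+1\le3M$. It follows that

$$Z=w\,\bar\sigma_M+Z',\qquad w=M\,\mathbb E(1/\Theta)\ge1/3,$$

where $Z'$ depends only on the signs after time $M$. Given $\sigma_M$, the variables $\bar\sigma_M$ and $Z'$ are independent. Summing over the two values of $\sigma_M$, we get

$$\mathbb P(|Z|<v/V)\le2\sup_y\mathbb P(|\bar\sigma_M-y|<3v/V).$$

By the central limit theorem for the two-state chain, $\bar\sigma_M/v$ converges in law to $N(0,2-\kappa_*)$ from either initial sign. The distribution functions converge uniformly. The supremum is therefore at most $6/(V\sqrt{2\pi})+o(1)$, which is at most $3/V$ for large $M$. This proves (20).

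Now fix $J$ with $2^J\ge32V^2U$, let $s$ be the sign of $Z$, and put

$$\alpha=\frac{\rho^Jv}{2V}=\frac{\rho^J}{2V\sqrt{\kappa_*M}}.$$

By Lemma 4 and Markov's inequality, the right side of (18) exceeds $\alpha/2$ with probability at most $C_2\sqrt{\kappa_*}$, where $C_2$ does not depend on $\kappa_*$. Outside this event and the two events in (20), inequalities (18) and (19) give

$$s\,u_{K-J}(t)\ge\alpha\Big(\frac32-\frac t{4UM}\Big)\ge\alpha\Big\{1-\Big(\frac t{UM}\Big)^\gamma\Big\},\qquad t\ge M .$$

So level $K-J$ is $(\alpha,UM)$-biased in direction $s$ with probability at least $1-\eta/4-C_2\sqrt{\kappa_*}$.

*Step 3. Descending the ladder.* Take $M$ large enough that $\alpha\le a_*$. Define a deterministic sequence by $a_{K-J}=\alpha$ and the rule (16), down to $a_1$. Amplifying and holding levels alternate down to level $3$, and levels $2$ and $1$ are holding. Since $(1-3\theta)(1+9\theta)\ge1+\theta$,

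$$a_i\ge\tfrac12\min\{a_*,(1+\theta)^{(K-J-i)/2}\alpha\},\qquad 1\le i\le K-J .$$

Apply the tail bound of Lemma 4 to the first term of the minimum, and Markov's inequality to the second. Summing the resulting geometric series gives

$$\mathbb P(C_1\zeta_i>\theta a_{i+1}\text{ for some }1\le i<K-J)\le C_3Ke^{-c_3M}+C_3\sqrt{\kappa_*},$$

where $C_3$ and $c_3$ do not depend on $\kappa_*$.

Fix $\kappa_*\le\kappa$ so that $(C_2+C_3)\sqrt{\kappa_*}\le\eta/4$. For large $C$, the conditions $K\ge C$ and $M\ge C\log K$ imply $C_3Ke^{-c_3M}\le\eta/4$, as well as the earlier requirements on $M$. By Step 1, with probability at least $1-3\eta/4$, level $1$ is $(a_1,\tau_1)$-biased in direction $s$, where

$$\tau_1=2^{(K-J-1)/\gamma}\,UM .$$

Let $c$ be small and $K$ large. Then $M\le e^{cK}$ implies $(1+\theta)^{(K-J-4)/2}\alpha\ge1$. Hence $a_3=a_*$ and $a_1=(1-3\theta)^2a_*\ge1-3\eta'/4$. Also $(M+e^{cK})/\tau_1\le\eta'/4$. Since $k(1)=0$, we conclude that with probability at least $1-3\eta/4$,

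$$s\,b_{1,0}(n(m))\ge1-\eta'\qquad\text{for all }1\le m\le e^{cK}. \tag{21}$$

*Step 4. The target chain.* Condition on $X_0^{(0)}$ and on higher chains satisfying (21), and let $E=D_0\cap\{\sigma=-s\}$. For $m\le e^{cK}$ the lowest stored ring is nonempty, and at most a fraction $\eta'/2$ of it lies in $E$.

The set $E$ is a block of level $0$. So from outside $E$, the chain enters $E$ with probability at most $\kappa+p\eta'/2\le3p\eta'/2$. A jump within $D_0$ is accepted with probability at least $e^{-(H_1-H_0)}\ge e^{-1/\delta}$. So from inside $E$, the chain leaves with probability at least $pq_0$. It follows that

$$\nu_{0,m}(E)\le(1-pq_0)^m+\frac{3\eta'}{2q_0}=(1-pq_0)^m+\frac{3\eta}8,\qquad m\le e^{cK}.$$

For a large constant $t_0$, the average of $\nu_{0,m}(E)$ over $m\le t$ is at most $\eta/2$ whenever $t_0\le t\le e^{cK}$. Apply Lemma 3 with $q=1$ and with $t_0$ in place of $M$, enlarging $t_0$ if necessary. With conditional probability at least $1-\eta/4$, we have $\mu_{0,t}(E)\le\eta$ for all these $t$. This proves (ii). □

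REMARK 8. The problems in Theorem 7 are easy for the natural competitors of the EE sampler. The local chain $P_0$ is within total variation distance $(1-\kappa)^t$ of the target after $t$ steps. Each limiting kernel $S_{i,\pi_{i+1}}$ dominates $\kappa\pi_i/2$ and also converges in a bounded number of steps.

For parallel tempering, consider the version that updates all coordinates by their kernels $P_i$ with probability $1-p$, and otherwise makes a reversible swap move. The product kernel has spectral gap at least $\kappa_*$, so this chain has gap at least $\kappa_*/2$ for every $K$.

5.2. *A normal illustration.* Let the target be the standard bivariate normal distribution, so that $h(x)=|x|^2/2$, and let $\sigma(x)$ be the sign of $x_1$. Following the guidelines in Section 3.3 of [8], take

$$H_0=0,\qquad T_i=3^i,\qquad H_{i+1}-H_i=LT_i\quad(i<K),$$

with $L\in[1,5]$. The density of states is constant, so under $\pi_i$ the energy has density

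$$\frac{\exp\{-(y-H_i)_+/T_i\}}{H_i+T_i},\qquad y>0 .$$

The numerator increases with $i$. Hence

$$\frac{\pi_i}{\pi_{i+1}}\le\frac{H_{i+1}+T_{i+1}}{H_i+T_i}\le L+3\le8 .$$

Moreover $\pi_{i,i-1}\ge2/9$, while $\pi_{ij}\le5\cdot3^{j-i}$ for $j<i$ and $\pi_{ij}\le e^{-(j-i)}$ for $j\ge i$. These bounds give $\sum_j\sqrt{\pi_{ij}}<6$. The ladder is therefore $(1/6,8)$-regular for every $K$.

Theorem 7 thus applies to each $p\le0.35$, which includes the whole range $[0.05,0.3]$ recommended in [8]. Take $L=5$ and $\eta=0.01$. The sets $D_0^\pm$ are half-discs, each of normal probability greater than $0.49$. With the kernels and lags of the theorem, in at least $99\%$ of runs one of these half-discs receives at most $1\%$ of the samples at every time from $C$ to $e^{cK}$.

## 6. A matching upper bound.

6.1. *The error on a finite state space.* Two questions remain. Can the cost be worse than exponential in $K$, and is a condition such as $\kappa\le c_0p$ necessary? The next theorem addresses both for finite spaces. It follows the level-by-level perturbation argument of [4], with the rings taken into account.

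THEOREM 9. *Let $\mathcal X$ be finite, and assume* (R1) *and $p\le1/2$. Let the $P_i$ be any $\pi_i$-invariant kernels satisfying Theorem* 7(i) *for some $0<\kappa_*\le\kappa$. Then for either implementation, any initial states and all $t\ge M$,*

$$\mathbb E\|\mu_{0,t}-\pi_0\|\le5\sqrt{\frac{|\mathcal X|}{\kappa_*M}}\;\sum_{k=0}^K\Big(\frac{8p\Lambda}{\kappa}\Big)^k .$$

PROOF. Let $e_i=\sup_{t\ge M}\mathbb E\|\mu_{i,t}-\pi_i\|$, and fix $i<K$. For $x\in D_j$,

$$\|S_{i,\mu}(x,\cdot)-S_{i,\pi_{i+1}}(x,\cdot)\|\le\frac{4p}{\pi_{i+1,j}}\sum_{y\in D_j}|\mu\{y\}-\pi_{i+1}\{y\}| .$$

Indeed, if $\mu(D_j)>0$, the left side is at most $2p\|\mu(\cdot\mid D_j)-\pi_{i+1}(\cdot\mid D_j)\|$, which is at most the right side. If $\mu(D_j)=0$, the left side is at most $2p$ and the right side equals $4p$. Since $S_{i,\pi_{i+1}}$ preserves $\pi_i$, (R1) gives

$$\|\pi_iS_{i,\mu}-\pi_i\|\le4p\Lambda\|\mu-\pi_{i+1}\| .$$

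Each kernel $S_{i,\mu}$ contracts by the factor $1-\kappa/2$. Hence

$$\mathbb E\|\nu_{i,m}-\pi_i\|\le2(1-\kappa/2)^m+(8p\Lambda/\kappa)\,e_{i+1}.$$

For $t\ge M$, the average of the first term over $m\le t$ is at most $\min\{2,4/(\kappa M)\}\le3(\kappa M)^{-1/2}$.

Let $\bar\nu=t^{-1}\sum_{m\le t}\nu_{i,m}$. The conditional covariance of $1\{X_m^{(i)}=x\}$ and $1\{X_{m+k}^{(i)}=x\}$ is at most $\nu_{i,m}\{x\}(1-\kappa/2)^k$. So the conditional variance of $\mu_{i,t}\{x\}$ is at most $4\bar\nu\{x\}/(\kappa t)$. By the Cauchy–Schwarz inequality, $\mathbb E\|\mu_{i,t}-\bar\nu\|\le2\sqrt{|\mathcal X|/(\kappa t)}$. Altogether,

$$e_i\le5\sqrt{|\mathcal X|/(\kappa_*M)}+(8p\Lambda/\kappa)\,e_{i+1}.$$

The same argument for the top chain, conditioned on its initial state only, gives this bound without the last term. Iteration completes the proof. □

6.2. *A discrete illustration.* Let $\mathcal X=\{0,\ldots,K\}\times\{-1,1\}$. Give the point $(j,s)$ volume $2^j$, energy $H_j$ and sign $s$. Take any temperatures $1=T_0<\cdots<T_K\le2$, with $H_0=0$ and $H_{i+1}-H_i=4T_i$ for $i<K$. Each ring is a single energy level, so every jump is accepted. There are only $2K+2$ states, and all energies are at most $8K$.

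The sums $Z_i=\sum_j2^j\exp\{-(H_j-H_i)_+/T_i\}$ satisfy

$$2^{i+1}-1\le Z_i\le2^{i+1}-1+0.04\cdot2^i .$$

It follows that $\pi_i/\pi_{i+1}\le Z_{i+1}/Z_i\le4$, $\pi_{i,i-1}\ge1/5$ and $\pi_{ij}\le2^{-|i-j|}$. The ladder is $(1/6,4)$-regular, and both theorems apply for $p<1/2$.

Fix a small error tolerance and the constants $p$ and $\kappa$, and consider lags $M\ge C\log K$.

1. If $p\le\kappa/64$, the sum in Theorem 9 is at most $2$. For any fixed $\kappa_*$, a lag and a run length of order $K$ then suffice for all kernels satisfying Theorem 7(i).

2. If $p\ge\kappa/c_0$, the kernels of Theorem 7 require $e^{cK}$ iterations, and by Theorem 9, $e^{O(K)}$ iterations suffice.

Thus the cost in the second case is $e^{\Theta(K)}$, which is exponential in the number of states. The change from polynomial to exponential worst-case cost takes place when $p$ is of the order of $\kappa$.

**7. Discussion.** We have shown that fast local moves and a well-spaced ladder do not guarantee that the EE sampler is efficient. The failure in Theorem 7 is not caused by poor initialization, since the theorem allows chains started in equilibrium. Nor is it caused by the gradual growth of the stored rings, since it also occurs in the serial implementation. It begins with a sampling error of order $M^{-1/2}$ in the hottest chain, which the rings multiply by a constant factor at every second level.

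Acceptance rates need not reveal the problem. In the example of Section 6.2, every local move and every jump is accepted. The limiting kernels do not reveal it either, since they all mix in a bounded number of steps. A general guarantee polynomial in $K$ therefore needs a further hypothesis, such as a small jump probability or a restriction on how the local moves connect different rings.

Our result has limitations. The local kernels are designed for the purpose and vary with the level, and the constant $c$ obtained from the proof is small. We make no claim about random-walk Metropolis moves. Lags below $C\log K$ and the case $p^2\Lambda\ge1$ are not covered. It would be useful to know which of the local moves in common use can join rings in series as in Section 3, and whether the resulting gain can be estimated from a pilot run.
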